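\documentclass[pre,onecolumn,nofootinbib]{revtex4}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Noise-free motifs and a partition law in networks of excitatory-inhibitory units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The excitatory-inhibitory network of Zankoc, Fanelli, Ginelli and Livi has a linearly stable uniform state up to a critical coupling that grows like the gain $r$. We prove that it can oscillate far below that threshold without any noise. There is an absolute constant $D_*$ such that every connected undirected network with at least three nodes has a stable limit cycle at each coupling $D\ge D_*$, once $r$ is large enough. Two nodes, at bounded coupling and large gain, always come to rest. We also determine which patterns of positive amplitudes can be stored in stable cycles at high gain. The nodes must split into two groups that dissipate equal power. On every connected network with at least three nodes, a dense set of the patterns obeying this law is stored, each throughout a wedge $D_0\le D\le cr$ that depends on the pattern and on the network.
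\end{abstract}

\maketitle

Neural and genetic circuits often produce rhythms although their components, taken alone, settle to rest. Two explanations are standard. Coupling may destabilize the resting state, as in Smale's example and its descendants~\cite{smale,pogromsky,nijholt}. Alternatively, the resting state remains stable and demographic noise keeps exciting its damped modes~\cite{mckane}. Zankoc, Fanelli, Ginelli and Livi~\cite{zankoc} proposed a minimal network of the second kind, in which excitatory-inhibitory patches communicate through a graph Laplacian placed inside a sigmoid. They found coordinated oscillations below the critical coupling $D_c$, where the deterministic equilibrium is linearly stable, and attributed them to noise. Related quasi-cycles were studied in~\cite{nicoletti,dipatti}. Linear stability leaves a question open, however. Does the noiseless network actually come to rest below $D_c$, and if it does not, which patterns can it hold?

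The available results do not decide this. The Lyapunov function of Seung {\it et al.}~\cite{seung} and the recent criterion of Retnaraj {\it et al.}~\cite{retnaraj} give global stability at weak coupling. In the other direction, oscillations that coexist with a unique stable equilibrium are known as hidden attractors~\cite{leonov}. Sab\u{a}u~\cite{sabau} certified one, by interval arithmetic, in a network of three linear-threshold neurons with specially chosen weights. Rossi {\it et al.}~\cite{rossi} found numerically that diffusion creates many attractors among excitable units, each of which also has unstable equilibria.

In this Letter we answer both parts of the question at high gain. The patches are identical, the links are unweighted, the equilibrium is unique, and all its eigenvalues have real part exactly $-1$. Even so, for suitable parameters every connected network of three or more patches supports as many stable limit cycles as desired. Their amplitudes obey a law that does not involve the graph. We first extract an integrable oscillator from a single patch, then treat two patches, and finally turn to general networks. All proofs are in the Appendices.

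{\bf The oscillator inside a patch.}
Consider a finite undirected graph with $\Omega$ nodes, adjacency matrix $A$ and Laplacian $\Gamma=A-\diag(\sum_jA_{ij})$. Let $\ell$ be the spectral radius of $\Gamma$. The deterministic equations of~\cite{zankoc} are
\begin{equation}\label{model}
\begin{aligned}
\dot x_i&=-x_i+f(s_{x_i}),& s_{x_i}&=-r(y_i-\tfrac12)+D[\Gamma(x-y)]_i,\\
\dot y_i&=-y_i+f(s_{y_i}),& s_{y_i}&=r(x_i-\tfrac12)+D[\Gamma(x-y)]_i,
\end{aligned}
\end{equation}
with $f(s)=1/(1+e^{-s})$ and $r,D>0$. The uniform state $x_i=y_i=1/2$ is linearly stable for $D<D_c=(r+16/r)/(2\ell)$. We always assume $2D\ell<r$, which implies $D<D_c$.

Under this assumption $a_i=s_{y_i}/2$ and $b_i=-s_{x_i}/2$ are global coordinates. Set
\[
\tau=\frac{rt}{4},\qquad \varepsilon=\frac Dr,\qquad\gamma=\frac4D,\qquad
w_i=\tanh a_i+\tanh b_i,\qquad z_i=\tanh a_i-\tanh b_i .
\]
Then (\ref{model}) becomes, without approximation,
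\begin{equation}\label{ab}
\frac{da}{d\tau}=-\tanh b-\varepsilon\Gamma w-\varepsilon\gamma a,\qquad
\frac{db}{d\tau}=\tanh a+\varepsilon\Gamma w-\varepsilon\gamma b .
\end{equation}
At $\varepsilon=0$ each patch is a Hamiltonian oscillator, a structure familiar from~\cite{seung}. Its energy is $H_i=\log\cosh a_i+\log\cosh b_i$, and in the full system
\begin{equation}\label{energy}
\dot H_i=-e_i-\frac D4\,z_i(\Gamma w)_i,\qquad e_i=a_i\tanh a_i+b_i\tanh b_i\ge H_i .
\end{equation}
On the free orbit of energy $H$, the birth rates $f(s)$ swing between $(1-\kappa)/2$ and $(1+\kappa)/2$, where $\kappa=\sqrt{1-e^{-2H}}$. Thus $H_i$ measures how deeply the activity of node $i$ is modulated. We write $\omega(H)$ for the frequency of the free orbit and $d(H)$ for the average of $e$ along it. We call $d$ the {\it dissipated power}.

Appendix~\ref{appA} solves the oscillator in elliptic functions. It also shows that the equilibrium of (\ref{model}) is unique, that its eigenvalues have real part $-1$, and that it attracts every solution if $D\ell\le4$.

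Measure the angle $\theta$ of the oscillator from the half-line $a=b>0$. Then
\begin{equation}\label{fourier}
w=\sum_{l\ \rm odd}c_l(H)\cos l\theta,\qquad
z=-\sum_{l\ \rm odd}\chi(l)\,c_l(H)\sin l\theta,\qquad \chi(l)=(-1)^{(l-1)/2},
\end{equation}
where $l>0$ and no $c_l$ vanishes. The sign $\chi$ is responsible for everything that follows. Suppose that harmonic $l$ of node $i$ resonates with harmonic $l'$ of a neighbour $j$. By (\ref{energy}), this pair of harmonics supplies the mean power
\[
\frac D8\,\chi(l)\,c_l(H_i)c_{l'}(H_j)\sin(l\theta_i-l'\theta_j)
\]
to node $i$, and $-\chi(ll')$ times that amount to node $j$. At a $1\!:\!1$ resonance, one node gains what the other loses. At a $1\!:\!3$ or $3\!:\!5$ resonance, {\it both can gain}. The pair then behaves like waves of positive and negative energy in a plasma~\cite{coppi}, although its two members are identical.

{\bf Two patches come to rest.}
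For the two-node network, the main example of~\cite{zankoc}, this source of energy is not enough.

\begin{theorem}\label{two}
Consider two linked nodes. For every $D_1>0$ there is $r_1$ such that the uniform state is globally asymptotically stable whenever $D\le D_1$ and $r\ge r_1$.
\end{theorem}

An amplifying resonance gives the same power to both nodes, whereas the slower node dissipates more. The pair can therefore stay in resonance only by running down.

{\bf Three or more patches store patterns.}
With a third node, one slow patch can be balanced by two faster ones. Call a profile $h\in(0,\infty)^\Omega$ {\it balanced} if
\begin{equation}\label{balance}
\sum_i\sigma_i\,d(h_i)=0\qquad\text{for some }\sigma\in\{-1,1\}^\Omega .
\end{equation}
This is a signed power relation in the spirit of Manley and Rowe~\cite{manley}. By a {\it stable limit cycle} we mean a nonconstant periodic orbit whose nontrivial Floquet multipliers lie strictly inside the unit circle. Call $h$ {\it stored} if there are constants $D_0,c,C>0$ such that, whenever $D_0\le D\le cr$, system (\ref{model}) has a stable limit cycle with
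\[
|H_i(t)-h_i|\le CD/r\qquad\text{for all $i$ and $t$.}
\]

\begin{theorem}\label{main}
On any network, every stored profile is balanced. On a connected network with $\Omega\ge3$, the stored profiles are dense in the set of balanced profiles. For a dense set of them the cycle has, in the time $t$, one zero Floquet exponent, one exponent $-2+O(\sqrt{D/r})$, and $2\Omega-2$ exponents with real part $-1+O(\sqrt{D/r})$, uniformly in the wedge $D_0\le D\le cr$.
\end{theorem}

The function $d$ is a bijection of $(0,\infty)$. One may therefore prescribe, to any accuracy, the amplitudes at all nodes but one, and let the last node restore the balance. Intersecting finitely many wedges shows that, for every $N$, at least $N$ stable cycles coexist throughout some wedge. The memory needs no tuning of individual links, and it is about as strongly attracting as the resting state.

The constants in Theorem~\ref{main} depend on the profile and on the network. A coupling large enough for oscillation can, however, be chosen once and for all.

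\begin{theorem}\label{universal}
There is an absolute constant $D_*$ with the following property. For every connected network with $\Omega\ge3$ and every $D\ge D_*$, there is $r_0$ such that (\ref{model}) has a stable limit cycle for all $r\ge r_0$.
\end{theorem}

To conclude, on every connected network with three or more nodes global stability is first lost, at high gain, at a coupling between $4/\ell$ and $D_*$. The linear threshold $D_c$ diverges in the same limit. The resulting motifs lock different frequencies together, so they are distinct from the anti-phase quasi-cycles of~\cite{zankoc}. Their concentrations vary by $O(1/r)$, while their birth rates vary by order one. Our constants are not explicit, and we make no claim about the value $r=50$ simulated in~\cite{zankoc}. We also leave open whether two patches remain globally stable all the way up to $D_c$.

\appendix

\section{The isolated patch and the resting state}\label{appA}

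\subsection{Exact solution}

Let $K$ and $\bar K$ be the complete elliptic integrals of the first kind with moduli $\kappa$ and $e^{-H}$. As $H$ grows, $K$ increases to infinity and $\bar K$ decreases. Direct differentiation shows that (\ref{ab}) at $\varepsilon=0$ is solved by
\[
\tanh b=\kappa\sn(\tau,\kappa),\qquad \tanh a=\kappa\sn(K-\tau,\kappa).
\]
Hence $\omega=\pi/(2K)$ and $\theta=\omega(\tau-K/2)$. The classical series~\cite[22.11.1]{dlmf}
\[
\kappa\sn\tau=2\omega\sum_{l\ \rm odd}\frac{\sin l\omega\tau}{\sinh(l\omega\bar K)},
\]
together with $\cos(l\pi/4)=\chi(l)\sin(l\pi/4)$, gives (\ref{fourier}) with
\begin{equation}\label{coef}
c_l(H)=\frac{4\omega\sin(l\pi/4)}{\sinh(l\omega\bar K)} .
\end{equation}
The variables $(H,\theta)$ are analytic coordinates on the punctured plane. With the action $I=\int_0^H dH/\omega$, the pair $(I,\theta)$ is canonical. Along a free orbit $e=a\,db/d\tau-b\,da/d\tau$, so $d=2\omega I$. Primes on functions of $H$ denote derivatives. We put $m=-\omega/\omega'=K/K'>0$.

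\begin{lemma}\label{single}
For $H\ge0$ we have $m'>0$, $d'>0$, $d\ge H$ and
\begin{equation}\label{md}
m\,d'=2m-d .
\end{equation}
Moreover, $m$ is not an affine function of $d$.
\end{lemma}

\begin{proof}
Differentiating $d=2\omega I$ gives (\ref{md}), and $e\ge H$ gives $d\ge H$. In the variable $H$, Legendre's equation for $K$ reads $(e^{2H}-1)K''+2K'-K=0$, and $K=\frac\pi2(1+H/2+H^2/16+\cdots)$. Thus $\phi=1/m$ satisfies
\[
(e^{2H}-1)(\phi'+\phi^2)=1-2\phi,\qquad \phi(0)=\tfrac12,\qquad\phi'(0)=-\tfrac18 .
\]
At a first zero of $\phi'$ we would have $\phi''\ge0$. Differentiating the equation there gives $(e^{2H}-1)\phi''=-2e^{2H}\phi^2<0$. So $\phi'<0$ everywhere, that is, $m'>0$.

It follows that $I=\int_0^H m\,(1/\omega)'\,dH<m/\omega$. Hence $d<2m$, and $d'>0$ by (\ref{md}). Finally, $m(0)=2$, $m'(0)=1/2$ and $d'(0)=2$, so an affine relation would have to be $m=2+d/4$. Then $d<2m$ would force $d<8$, contradicting $d\ge H$.
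\end{proof}

\subsection{The resting state}

In the variables $u=a+b$ and $v=a-b$, system (\ref{ab}) reads
\begin{equation}\label{uv}
\frac{du}{d\tau}=z-\varepsilon\gamma u,\qquad \frac{dv}{d\tau}=-(1+2\varepsilon\Gamma)w-\varepsilon\gamma v ,
\end{equation}
and $1+2\varepsilon\Gamma$ is positive definite. Note that $w_i$ has the sign of $u_i$, and $z_i$ has the sign of $v_i$. At an equilibrium the first equation therefore gives $w^Tv\ge0$. The second gives $\varepsilon\gamma\,w^Tv=-w^T(1+2\varepsilon\Gamma)w$. So $w=0$, and then $u=v=0$. Linearizing (\ref{uv}) gives the eigenvalues $-1\pm\frac{ir}{4}\sqrt{1+2\varepsilon\Lambda}$ in the time $t$, where $\Lambda$ runs over the spectrum of $\Gamma$.

Summing (\ref{energy}) gives
\begin{equation}\label{total}
\sum_i\dot H_i=-\sum_ie_i-\frac D4\left[(\tanh a)^T\Gamma\tanh a-(\tanh b)^T\Gamma\tanh b\right].
\end{equation}
The right side is at most $-\sum_ie_i+\frac{D\ell}{4}|\tanh a|^2$. For $D\ell\le4$ this is negative away from the origin, which proves global stability. For $D\ell<4$ the conclusion is also a case of~\cite{retnaraj}.

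\section{The high-gain limit and the two-patch network}\label{appB}

\subsection{Slow evolution of the energies}

Call a quotient $l/l'$ of positive odd integers an {\it odd ratio}, and set $\chi(l/l')=\chi(ll')$. This is well defined and multiplicative. Given a profile $h$, we abbreviate $\omega(h_i)$, $d(h_i)$, $m(h_i)$ to $\omega_i$, $d_i$, $m_i$. The next lemma holds on any network. Its proof uses the invariant-measure approach to averaging of~\cite{artstein}.

\begin{lemma}\label{slow}
Take solutions on $t\ge0$ with uniformly bounded energies, for parameters $r_n\to\infty$ and $D_n\to D<\infty$. Along a subsequence the energies converge locally uniformly to a Lipschitz function $h(t)$. For almost every $t$,
\begin{equation}\label{limit}
\dot h_i=-d_i+\frac D4\sum_jA_{ij}J_{ij}.
\end{equation}
Here $J_{ij}=0$ unless $h_i,h_j>0$ and $\omega_i/\omega_j$ is an odd ratio. In that case $J_{ji}=-\chi(\omega_i/\omega_j)J_{ij}$.
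\end{lemma}

\begin{proof}
The energies are uniformly Lipschitz by (\ref{energy}), so a convergent subsequence exists. Let $\mathcal L$ denote differentiation along the free vector field. For a smooth function $\Phi(a,b)$ we have $\dot\Phi=\frac r4\mathcal L\Phi+O(1)$. The average of $\mathcal L\Phi$ over $[t,t+\eta]$ therefore tends to zero as $n\to\infty$. Hence every weak limit of the normalized occupation measures on that interval is invariant under the free flow.

Let $h$ be differentiable at $t$, and take a further weak limit as $\eta\to0$. We obtain an invariant probability measure $\mu$ on the set $\{H=h(t)\}$, and $\dot h_i$ is the $\mu$-average of the right side of (\ref{energy}). Each one-node marginal of $\mu$ is uniform in $\theta_i$, or is the point mass at the origin. So $e_i$ averages to $d_i$, and $z_iw_i$ averages to zero. This gives (\ref{limit}) with $J_{ij}=-\int z_iw_j\,d\mu$, which vanishes if $h_ih_j=0$. Otherwise, invariance removes every Fourier mode of nonzero frequency, and
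\[
J_{ij}=\frac12\sum_{l\omega_i=l'\omega_j}\chi(l)\,c_l(h_i)c_{l'}(h_j)\int\sin(l\theta_i-l'\theta_j)\,d\mu .
\]
Both remaining claims follow from this formula.
\end{proof}

{\it Proof that stored profiles are balanced.} Fix $D=D_0$ and let $r\to\infty$. Lemma~\ref{slow} applies with constant $h$. Call two nodes equivalent if their frequencies have an odd ratio. Choose a representative $j$ in each class, and set $\sigma_i=\chi(\omega_i/\omega_j)$ on that class. Then $\sigma_iJ_{ij}$ is antisymmetric. Multiplying (\ref{limit}) by $\sigma_i$ and summing gives (\ref{balance}). \qed

\subsection{Proof of Theorem~\ref{two}}

We first find a basin of attraction that does not shrink with $r$. Let $\xi=(a,b)$ and $E=H_1+H_2+\varepsilon a^T\Gamma b$. Uniformly for $D\le D_1$,
\[
\frac{d}{dt}\,\varepsilon a^T\Gamma b=\frac D4\left[a^T\Gamma\tanh a-(\tanh b)^T\Gamma b\right]+O(|\xi|^2/r).
\]
Adding (\ref{total}) gives $\dot E=-|\xi|^2+O(|\xi|^4)+O(|\xi|^2/r)$. For large $r$, the function $E$ is comparable to $|\xi|^2$ on a fixed ball. So there is $\eta>0$ such that, for all large $r$, every solution that meets $\{H_1+H_2\le\eta\}$ tends to the origin.

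Next, $|z_i(\Gamma w)_i|\le8$, so $\dot H_i\le-H_i+2D_1$. Every solution therefore eventually satisfies $H_i\le2D_1+1$.

Suppose the theorem is false. After shifting time, Lemma~\ref{slow} provides a limit $h(t)$ with $h_1+h_2\ge\eta$ and $h_i\le2D_1+1$ for all $t\ge0$. At times when $J_{12}+J_{21}=0$ we have $\dot h_1+\dot h_2=-d_1-d_2\le-\eta$.

At the other times, $\omega_1/\omega_2$ is an odd ratio with $\chi=-1$. In particular $h_1\ne h_2$ and $J_{12}=J_{21}$, so $\dot h_1-\dot h_2=-(d_1-d_2)$. There are countably many odd ratios, and a Lipschitz function has zero derivative almost everywhere on each level set. Applied to $\log(\omega_1/\omega_2)$, this gives $\dot h_1/m_1=\dot h_2/m_2$ at almost all such times. By Cauchy's mean value theorem and Lemma~\ref{single},
\[
\dot h_1+\dot h_2=-(m_1+m_2)\frac{d_1-d_2}{m_1-m_2}\le-4\min_{[0,2D_1+1]}\frac{d'}{m'}<0 .
\]
Thus $h_1+h_2$ decreases forever at a rate bounded away from zero, which is impossible. \qed

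\section{Stable cycles on a general network}\label{appC}

We first select resonant tori of the free system. We then continue a periodic orbit from each of them, by the Poincar\'e--Melnikov method~\cite{gh}, and compute its multipliers. The general principle that weak damping turns elliptic orbits into attractors is well known~\cite{feudel}. Here there is no external forcing and the coupling is not Hamiltonian, so both the power supply and the stability have to be established.

\subsection{Resonant profiles}

Fix $\sigma\in\{-1,1\}^\Omega$. Call $h$ {\it resonant} if
\[
\omega_i=n_i\nu,\qquad \chi(n_in_j)=\sigma_i\sigma_j\qquad\text{for all }i,j,
\]
for some $\nu>0$ and positive odd integers $n_i$. Put $\theta_i=n_i(s+\psi_i)$, and let $\langle\cdot\rangle$ denote the average over $s\in[0,2\pi]$. With the $n_i$ fixed, define for arbitrary energies
\begin{equation}\label{F}
F_{ij}(H,\psi)=-A_{ij}\sigma_i\langle z_iw_j\rangle
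=\frac{A_{ij}\sigma_i}{2}\sum_{ln_i=l'n_j}\chi(l)\,c_l(H_i)c_{l'}(H_j)\sin\big(ln_i(\psi_i-\psi_j)\big).
\end{equation}
In each term $\sigma_i\chi(l)=\sigma_j\chi(l')$, so $F_{ji}=-F_{ij}$. At $H=h$ introduce the matrices
\[
\mathbf M=\diag(\sigma_im_i),\qquad \mathbf S_{ij}=\nu\,\frac{\partial}{\partial\psi_j}\sum_kF_{ik}.
\]
The matrix $\mathbf S$ is symmetric with zero row sums. Its quadratic form is $\sum_{i<j}g_{ij}(y_i-y_j)^2$, where $g_{ij}=\nu\,\partial F_{ij}/\partial\psi_i$. For $\psi\in\{0,\pi\}^\Omega$,
\begin{equation}\label{weights}
g_{ij}=\frac{A_{ij}\sigma_i}{2}\cos\psi_i\cos\psi_j\sum_{l\omega_i=l'\omega_j}\chi(l)\,l\omega_i\,c_l(h_i)c_{l'}(h_j).
\end{equation}
These weights do not depend on the choice of $\nu$.

\begin{lemma}\label{select}
Let the network be connected, with $\Omega\ge3$, and let $\sigma$ be nonconstant. Let $Z_\sigma$ be the set of positive profiles with $\sum_i\sigma_id_i=0$. A dense subset of $Z_\sigma$ consists of resonant profiles such that $\sum_i\sigma_im_i\ne0$ and, for some $\psi^0\in\{0,\pi\}^\Omega$, the matrix $\mathbf M^{-1}\mathbf S$ has $\Omega-1$ distinct positive eigenvalues.
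\end{lemma}

Since $\mathbf M$ is indefinite, even the reality of these eigenvalues is not automatic. We attach the nodes one at a time, through resonances of rapidly increasing order. A similar separation of scales underlies the Fisher--Fuller theorem~\cite{fisher}.

\begin{proof}
Number the nodes so that each one after the first has an earlier neighbour. Put $M_k=\sum_{i\le k}\sigma_im_i$.

{\it Generic profiles.} In the coordinates $d_i$, the set $Z_\sigma$ is an open convex subset of a hyperplane. Since $\Omega\ge3$, any two of the $d_i$ vary independently on it. In particular, no difference $h_i-h_j$ with $i\ne j$ vanishes identically.

If $M_k$ vanished identically, its gradient in these coordinates would be parallel to $\sigma$. For $k<\Omega$ this contradicts $m'>0$. For $k=\Omega$ it says that $m'/d'$ takes the same value at $h_1$ and $h_2$ throughout $Z_\sigma$. Then $m$ would be affine in $d$, contradicting Lemma~\ref{single}. By analyticity, on a dense open subset of $Z_\sigma$ the $h_i$ are distinct and all the $M_k$ are nonzero.

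On that subset the ratios $\rho_i=\omega_i/\omega_1$, $i\ge2$, are local coordinates. Indeed, the common kernel of their differentials is spanned by the vector $(m_i)$. This vector is transverse to $Z_\sigma$ because, by (\ref{md}),
\begin{equation}\label{transverse}
\sum_i\sigma_im_i\,d'(h_i)=2M_\Omega\ne0 .
\end{equation}
It suffices to find the required profile in an arbitrary small coordinate box.

{\it Induction.} Suppose that $\rho_2,\dots,\rho_k$ and $\psi^0_1,\dots,\psi^0_k$ have been fixed, while the remaining ratios range over an open box. Suppose that throughout this box the first $k$ nodes are resonant, with integers $n_1,\dots,n_k$. Suppose also that the matrix $B_k=\mathbf M^{-1}\mathbf S$ of the subgraph they induce has $k-1$ distinct positive eigenvalues. For $k=1$ this holds with $n_1=1$ and $\psi_1^0=0$.

Pick a target value of $\rho_{k+1}$ in the box, and hold the later ratios fixed. Approach the target through values $\rho_{k+1}=p/(qn_1)$. Here $p\to\infty$ is prime, and $q$ is an odd integer, not divisible by $p$, with $\chi(pqn_1)=\sigma_1\sigma_{k+1}$. The last condition fixes only the residue of $q$ modulo $4$, so such an approximation is possible. The first $k+1$ nodes are now resonant, with integers $qn_1,\dots,qn_k,p$.

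Let $j\le k$ be a neighbour of $k+1$. For large $p$, the resonant pairs in (\ref{weights}) are the odd multiples of $(l,l')=(p,qn_j)$. By (\ref{coef}) the first pair dominates, and
\[
|g_{j,k+1}|=(16+o(1))\,p\,\omega_j^2\,\omega_{k+1}\exp\left[-p\,\omega_j\big(\bar K(h_j)+\bar K(h_{k+1})\big)\right].
\]
Both $\omega$ and $\bar K$ are strictly decreasing, and the $h_j$ are distinct at the target. So all the new weights tend to zero, and the neighbour with the largest $h_j$ dominates the others. Their sum $g$ satisfies $|g|\sim\max_j|g_{j,k+1}|>0$.

Regard $B_{k+1}$ as a perturbation of $B_k\oplus0$, evaluated at the same profile. For large $p$ the $k-1$ positive eigenvalues stay real, simple and bounded away from zero. The unperturbed zero eigenvalue is double and semisimple. Its eigenvectors $(1,\dots,1,0)$ and $(0,\dots,0,1)$ are $\mathbf M$-orthogonal, with $\mathbf M$-squares $M_k$ and $\sigma_{k+1}m_{k+1}$. One perturbed eigenvalue is exactly zero. The other equals the trace on the two-dimensional spectral subspace, which by first-order perturbation theory is
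\[
g\left(\frac1{M_k}+\frac1{\sigma_{k+1}m_{k+1}}\right)+O(g^2)=\frac{g\,M_{k+1}}{M_k\,\sigma_{k+1}m_{k+1}}+O(g^2).
\]
Changing $\psi^0_{k+1}$ from $0$ to $\pi$ reverses the sign of $g$. For large $p$, one of the two choices therefore makes this eigenvalue positive and smaller than the other positive ones. Fix such $p$, $q$ and $\psi^0_{k+1}$. The spectral property persists on a smaller box of the remaining ratios, which completes the induction.
\end{proof}

\subsection{Existence of the cycle}

Fix $h$, $n_i$ and $\psi^0$ as in Lemma~\ref{select}, and call the basic frequency $\nu_0$. Near the torus $H=h$, system (\ref{ab}) takes the analytic form
\begin{equation}\label{aa}
\frac{dH_i}{d\tau}=\varepsilon P_i,\qquad\frac{d\theta_i}{d\tau}=\omega(H_i)+\varepsilon Q_i,
\end{equation}
where
\[
P_i=-z_i(\Gamma w)_i-\gamma e_i,\qquad
Q_i=\omega(H_i)\frac{\partial u_i}{\partial H_i}(\Gamma w)_i+\gamma\,Q^0(H_i,\theta_i).
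\]
The expression for $Q_i$ holds because the coupling points along $-\partial_a+\partial_b$, which is the Hamiltonian vector field of $u=a+b$. The function $Q^0$ comes from the damping, and its form will not matter. At $\gamma=0$ the system is reversible~\cite{lamb} under $(a,b,\tau)\mapsto(b,a,-\tau)$, that is, under $(H,\theta,\tau)\mapsto(H,-\theta,-\tau)$.

Start a solution at $\tau=0$ with energies $H_i$ and angles $n_i\psi_i$, keeping $\psi_1=\psi_1^0$. Let $T=2\pi/\nu$, where $\nu$ is now an unknown near $\nu_0$. Let $\bar P_i$ and $\bar\omega_i$ be the averages of $P_i$ and $d\theta_i/d\tau$ over $[-T/2,T/2]$. The solution is $T$-periodic if
\begin{equation}\label{shoot}
\bar\omega_i=n_i\nu,\qquad\bar P_i=0\qquad\text{for all }i .
\end{equation}
These equations are analytic in $(H,\psi,\nu,\varepsilon,\gamma)$. We solve them near $\varepsilon=\gamma=0$ by three applications of the implicit function theorem.

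First, since $\omega'\ne0$, the equations $\bar\omega_i=n_i\nu$ determine $H$. At $\varepsilon=0$ they give $H_i=h_i(\nu):=\omega^{-1}(n_i\nu)$, and then
\begin{equation}\label{reduced}
\sigma_i\bar P_i=\sum_jF_{ij}(h(\nu),\psi)-\gamma\sigma_i\,d(h_i(\nu)).
\end{equation}

Second, the kernel of the symmetric matrix $\mathbf S$ is spanned by $(1,\dots,1)$. Deleting its first row and column therefore leaves an invertible matrix. So the equations $\bar P_i=0$, $i\ge2$, determine $\psi=\psi(\nu,\varepsilon,\gamma)$. If $\gamma=0$ and $\psi=\psi^0$, reversibility makes each $H_i(\tau)$ even, so every $\bar P_i$ vanishes. By uniqueness, $\psi(\nu,\varepsilon,0)=\psi^0$.

Third, the remaining function $\sum_i\sigma_i\bar P_i$ vanishes at $\gamma=0$. It therefore equals $\gamma\,G(\nu,\varepsilon,\gamma)$ with $G$ analytic. By (\ref{reduced}) and the antisymmetry of $F$,
\[
G(\nu,0,\gamma)=-\sum_i\sigma_i\,d(h_i(\nu)).
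\]
This vanishes at $\nu_0$. Since $dh_i/d\nu=-m_i/\nu$, its derivative there is $2M_\Omega/\nu_0\ne0$, by (\ref{transverse}). So $G=0$ determines $\nu(\varepsilon,\gamma)$, with $\nu(0,\gamma)=\nu_0$.

We have obtained periodic orbits that depend analytically on $(\varepsilon,\gamma)$ in a full neighbourhood of $(0,0)$. On them $H_i(\tau)=h_i+O(\varepsilon)$, uniformly in $\gamma$.

\subsection{Floquet exponents}

In this subsection $\nu=\nu_0$, $T=2\pi/\nu_0$ and $\delta=\sqrt\varepsilon$. All coefficients are evaluated on the limiting orbit $H=h$, $\theta_i=n_i(\nu\tau+\psi_i)$, where $\psi=\psi(\nu_0,0,\gamma)$. There, by (\ref{reduced}),
\begin{equation}\label{flux}
\sum_jF_{ij}=\gamma\sigma_id_i .
\end{equation}
For small $\gamma$ the matrix $\mathbf M^{-1}\mathbf S$ still has distinct positive eigenvalues $\beta_\alpha^2$, $\alpha=1,\dots,\Omega-1$.

Write the variations of $H_i$ and $\theta_i$ as $\delta\,m_iX_i$ and $n_iY_i$. The variational equations of (\ref{aa}) are
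\[
\frac{dX}{d\tau}=\delta\,\mathcal B(\tau)Y+\delta^2\mathbf M^{-1}\mathcal U(\tau)X+O(\delta^3),\qquad
\frac{dY}{d\tau}=-\delta\nu X+\delta^2\mathbf M^{-1}\mathcal W(\tau)Y+O(\delta^3),
\]
where $\langle\mathcal B\rangle=\nu^{-1}\mathbf M^{-1}\mathbf S$ and
\[
\mathcal U_{ij}=\sigma_im_j\frac{\partial P_i}{\partial H_j},\qquad
\mathcal W_{ij}=\sigma_im_i\frac{n_j}{n_i}\frac{\partial Q_i}{\partial\theta_j}.
\]
Let $\Phi$ be the zero-mean primitive of $\mathcal B-\langle\mathcal B\rangle$. The substitution $X=\hat X+\delta\Phi Y$ replaces $\mathcal B$ by its mean. At order $\delta^2$ it adds $\nu\Phi$ and $-\nu\Phi$ to the two diagonal blocks, and these terms have zero mean. A second periodic substitution, within $O(\delta^2)$ of the identity, replaces the diagonal blocks by their means. The true period is $T+O(\delta^2)$, so the monodromy matrix $\Pi$ is similar to
\begin{equation}\label{monodromy}
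\exp\big[T(\delta L_1+\delta^2L_2)\big]+O(\delta^3),\qquad
L_1=\begin{pmatrix}0&\nu^{-1}\mathbf M^{-1}\mathbf S\\-\nu&0\end{pmatrix},\quad
L_2=\begin{pmatrix}\mathbf M^{-1}U&0\\0&\mathbf M^{-1}W\end{pmatrix},
\end{equation}
with $U=\langle\mathcal U\rangle$ and $W=\langle\mathcal W\rangle$.

To evaluate these means, put $R_{ij}=m_i\,\partial F_{ij}/\partial H_i+F_{ij}$. We have $\sigma_i\langle P_i\rangle=\sum_jF_{ij}-\gamma\sigma_id(H_i)$ for all $H$. Differentiating, and using (\ref{flux}) and (\ref{md}), gives
\[
U_{ij}=-R_{ji}-F_{ij}\quad(j\ne i),\qquad
U_{ii}=\sum_jR_{ij}-\gamma\sigma_i\big(d_i+m_id'(h_i)\big)=\sum_jR_{ij}-2\gamma\sigma_im_i .
\]
In $Q_i$, the terms that depend only on node $i$ contribute nothing to $W$, because a $\theta_i$-derivative of such a term has zero mean. For the other terms use $\omega\,\partial_\theta u=z$, which gives $\partial_\theta(\omega\,\partial_Hu)=\partial_Hz+z/m$. The neighbour $j$ therefore contributes $-R_{ij}$ to $W_{ii}$. The mean of its term in $Q_i$ depends on the phases only through $\psi_i-\psi_j$, so
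\[
W_{ii}=-\sum_jR_{ij},\qquad W_{ij}=R_{ij}\quad(j\ne i).
\]
Adding the two matrices yields the key identity
\begin{equation}\label{key}
U+W=-2\gamma\,\mathbf M+\text{(an antisymmetric matrix)}.
\end{equation}

Let $y$ be a real eigenvector with $\mathbf Sy=\beta_\alpha^2\mathbf My$. The simple eigenvalue $i\beta_\alpha$ of $L_1$ has right eigenvector $(-i\beta_\alpha y/\nu,\;y)$ and left eigenvector $(i\nu\,y^T\mathbf M/\beta_\alpha,\;y^T\mathbf M)$. Their pairing $2y^T\mathbf My$ is nonzero, by simplicity. By (\ref{key}), the first-order shift of this eigenvalue under $L_2$ is
\[
\frac{y^T(U+W)y}{2\,y^T\mathbf My}=-\gamma .
\]
Also $\operatorname{tr}L_2=-2\Omega\gamma$. So $\Pi$ has simple multipliers $\mu_\alpha=1+i\delta T\beta_\alpha+O(\delta^2)$, together with their conjugates, and
\begin{equation}\label{moduli}
\log|\mu_\alpha|=-T\gamma\delta^2+O(\delta^3),\qquad\log\det\Pi=-2\Omega T\gamma\delta^2+O(\delta^3).
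\end{equation}

This would suffice at fixed $D$. To cover the whole wedge we show that the errors are $O(\gamma\delta^3)$. The matrix $(\Pi-1)/\delta$ is analytic in $(\delta,\gamma)$ and equals $TL_1$ at $\delta=0$. Its simple eigenvalues are analytic, and hence so are the left sides of (\ref{moduli}).

At $\gamma=0$ the orbit is symmetric under the reversal, so $\Pi$ is similar to $\Pi^{-1}$. Then $\det\Pi=1$, and $1/\bar\mu_\alpha$ is a multiplier. It has the same first-order expansion as $\mu_\alpha$, which no other multiplier shares, so $|\mu_\alpha|=1$. Both remainders in (\ref{moduli}) are thus analytic, divisible by $\delta^3$, and zero at $\gamma=0$. They are therefore $O(\gamma\delta^3)$.

Two multipliers remain. One equals $1$, because the system is autonomous. The other is $\det\Pi/\prod_\alpha|\mu_\alpha|^2$, and its logarithm is $-2T\gamma\delta^2+O(\gamma\delta^3)$. All nontrivial multipliers thus lie inside the unit circle when $0<\varepsilon\le c$ and $0<\gamma\le4/D_0$, for suitable $c$ and $D_0$. These conditions say that $D_0\le D\le cr$. Since $\gamma\delta^2r/4=1$, the exponents in the time $t$ are as stated. Together with Lemma~\ref{select}, this completes the proof of Theorem~\ref{main}. \qed

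\subsection{Proof of Theorem~\ref{universal}}

Every connected network with $\Omega\ge3$ contains three nodes that induce a path or a triangle. We place a cycle on these three {\it active} nodes and keep the remaining {\it passive} nodes near rest.

{\it Choice of the profile.} For each of the two three-node graphs, apply Lemma~\ref{select} with $\sigma=(1,1,-1)$. We claim that the profile can be chosen with $T\notin2\pi\mathbb Z$.

In the last step of the induction, $\rho_2$ is fixed and $h$ moves on an analytic curve. This curve extends to $h_1\to\infty$, where all three frequencies tend to zero. Locally we may write $1/\omega_3=\varphi(s)$, with $s=\omega_1/(n_1\omega_3)$. The induction selects $s=q/p$, and then $T/2\pi=p\,\varphi(q/p)$. If $\varphi$ were affine, a fixed linear combination of $\omega_1$ and $\omega_3$ would equal $1$ along the whole curve, which is impossible. So we can choose the target $s$ to be a noninteger with $\varphi''(s)\ne0$. For large $p$, the three choices $q$, $q+4$, $q+8$ are all admissible. The corresponding values of $T/2\pi$ have second difference $(16\varphi''(s)+o(1))/p$, so they cannot all be integers. This proves the claim.

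Choose $\gamma_*>0$ such that, for both graphs and all $0<\gamma\le\gamma_*$, the right side of (\ref{reduced}) has a zero $(\psi,\nu_0)$ at which $\mathbf M^{-1}\mathbf S$ has two distinct positive eigenvalues. Put $D_*=4/\gamma_*$. Now fix the network and $D\ge D_*$, and let $\varepsilon\to0$.

{\it Existence.} Use the coordinates $\zeta=a+ib$ on the passive nodes, and add the equations $\zeta(T/2)=\zeta(-T/2)$ to (\ref{shoot}). At $\varepsilon=0$ they have the solution $\zeta(0)=0$, with derivative $2i\sin(T/2)\ne0$. When $\zeta=0$, the passive nodes affect the active ones only through the diagonal of $\Gamma$. That diagonal enters neither (\ref{reduced}) nor $\mathbf S$, $U$ or $W$. Since $\gamma>0$, the three solvability conditions used above show that the full system of equations has a nondegenerate solution at $\varepsilon=0$. It continues to a periodic orbit with $\zeta=O(\varepsilon)$.

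{\it Stability.} In the variables $(H,\theta,\zeta)$, the active and passive blocks of the variational equations are coupled at order $\varepsilon$. At $\varepsilon=0$ their monodromies have the disjoint spectra $\{1\}$ and $\{e^{\pm iT}\}$. The full monodromy is therefore similar to a block-diagonal matrix, whose blocks differ by $O(\varepsilon^2)$ from the monodromies of the two blocks taken separately.

By (\ref{uv}), the passive block is, up to $O(\varepsilon^2)$,
\[
\frac{du}{d\tau}=v-\varepsilon\gamma u,\qquad\frac{dv}{d\tau}=-(1+2\varepsilon\Gamma_0)u-\varepsilon\gamma v,
\]
where $\Gamma_0$ is the passive principal submatrix of $\Gamma$. This flow multiplies the positive form $|v|^2+u^T(1+2\varepsilon\Gamma_0)u$ by $e^{-2\varepsilon\gamma\tau}$. The passive multipliers thus have modulus at most $e^{-\varepsilon\gamma T}+O(\varepsilon^2)<1$.

In the active block, an error $O(\varepsilon^2)$ becomes $O(\delta^3)$ in the variables $(X,Y)$. So (\ref{monodromy}) and (\ref{moduli}) remain valid, with three nodes. This block contains the trivial multiplier $1$, four multipliers of modulus $e^{-\varepsilon\gamma T}+O(\delta^3)$, and one equal to $e^{-2\varepsilon\gamma T}+O(\delta^3)$. Since $\gamma$ is fixed, the cycle is stable for all small $\varepsilon$, that is, for all large $r$. \qed

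\end{document}
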